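# A Pairwise Characterization of Simultaneously Reversible Edges in Bayesian Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which edges of a Bayesian network structure, and how many, can be reversed at the same time without leaving its equivalence class. We show that a set of reversible edges can be reversed together whenever every two of them can. More generally, a set of prescribed orientations is realized in the class if and only if it has no directed cycle and each subset of size at most two is realized. As a consequence, all orientations implied by background knowledge can be found in the time of a Boolean matrix multiplication, which is optimal and improves on the known cubic bound. We also show that an equivalent structure farthest from a given one can be found in polynomial time, whereas computing the largest distance between two members of a class is NP-hard.

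## 1 INTRODUCTION

The structure of a Bayesian network is an acyclic directed graph, or *dag*. Dags that represent the same distributions are called *equivalent*. An edge of a dag is *reversible* if some equivalent dag directs it the other way, and *compelled* otherwise.

Chickering (1995) showed how to identify the reversible edges. He also showed that equivalent dags that disagree on $d$ edges are joined by $d$ single reversals, none of which leaves the class. These results do not say which sets of edges can be reversed together, or how large $d$ can be. In $a\leftarrow b\to c$, for example, either edge can be reversed, but not both. Lemma 11 in his appendix settles one case: reversible edges into a common node can always be reversed together.

The general question matters whenever a learned dag is read causally. If a set of edges cannot be reversed together, then one of them is correctly oriented, whichever member of the class is true. The size of the largest set that can be reversed together is the worst-case number of orientation errors.

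This paper makes two contributions. The first is a characterization of the sets of orientations that occur together in some member of a class. Apart from directed cycles, every obstruction involves at most two edges, regardless of the size or density of the network. We use the characterization to list all minimal contradictions between background knowledge and a class. We also use it to compute the consequences of such knowledge in subcubic time.

The second contribution concerns the number $d$. We show that it can be maximized in polynomial time when one of the two dags is fixed, and that maximizing it over both dags is NP-hard.

Section 2 fixes notation and states the earlier results that we need. Section 3 proves the characterization. Section 4 gives the algorithm for background knowledge, and Section 5 treats distances.

## 2 NOTATION

Throughout, $\mathcal G$ is a dag on $n$ nodes, and *the class* is its equivalence class. The *skeleton* of a dag is its underlying undirected graph. A *v-structure* is a pair of edges $x\to y\leftarrow z$ with $x$ and $z$ nonadjacent. Equivalence of dags amounts to equality of skeletons and of v-structures (Verma and Pearl, 1990). For equivalent dags, $\Delta(\mathcal G,\mathcal G')$ is the set of edges on which they disagree, and its size is their *distance*.

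In an undirected graph $H$, we write $N(u)$ for the neighbors of $u$, and $N[u]=N(u)\cup\{u\}$. For a set $C$ of nodes, $N(C)$ consists of the nodes outside $C$ with a neighbor in $C$. The subgraph induced by $C$ is $H[C]$, and $H-C$ is the result of deleting $C$. A node is *simplicial* if its neighbors form a clique. A graph is *chordal* if every cycle of length at least four has a chord. An orientation of $H$ is *moral* if it is acyclic and the parents of each node form a clique.

The connected components of the undirected graph formed by the reversible edges are the *chain components* of the class.

**Theorem 1** *[Andersson et al., 1997] Each chain component is a chordal induced subgraph of the skeleton. The members of the class are exactly the graphs obtained by keeping the compelled edges and choosing, independently, a moral orientation of each chain component.*

**Theorem 2** *[Dirac, 1961] A chordal graph that is not complete has two nonadjacent simplicial nodes.*

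An *arrow* $u\to v$ is either orientation of an edge of the skeleton. Its *tail* is $u$ and its *head* is $v$. We regard two opposite arrows as a directed cycle.

**Definition 1** *A set $K$ of arrows is consistent if some member of the class contains it. A consistent set implies an arrow if every member containing the set contains that arrow.*

The next definition describes how two arrows can exclude each other.

**Definition 2** *The shadow $F(u\to v)$ of an arrow in $H$ is the set of nodes reachable from $v$ in $H-(N[u]\setminus\{v\})$. Two arrows clash if the tail of each lies in the shadow of the other.*

The only node of $N[u]$ in $F(u\to v)$ is $v$. Hence clashing arrows either are opposite or have distinct, nonadjacent tails. For example, on a chordless path $a-b-c-d$, the arrows $a\to b$ and $d\to c$ clash. When we speak of the class, shadows and clashes are always taken within a chain component.

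## 3 THE PAIRWISE CHARACTERIZATION AND ITS CONSEQUENCES

In this section we characterize the consistent sets of arrows. In Sections 3.1 to 3.3 we draw three consequences.

Several tests for consistency are known. Meek (1995) applies four orientation rules repeatedly. Dor and Tarsi (1992) repeatedly delete a node that can be made a sink, and Fang et al. (2022) extend this approach to ancestral statements. These tests do not limit how many arrows a contradiction may involve. Our proof uses the same sink deletion, and shadows are a reformulation of the critical sets of Fang and He (2020). The new step is Lemma 2. Hsu and Huang (2023) list the obstructions for a related problem in which the children of each node must also form a clique.

**Lemma 1** *In a moral orientation containing $u\to v$, every node of $F(u\to v)$ is a proper descendant of $u$. Hence no moral orientation contains two clashing arrows.*

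**Proof:** Let $w\in F(u\to v)$, and take a shortest path from $v$ to $w$ within the shadow. Adding $u$ at the front gives a chordless path. Its first edge points away from $u$, and so does each later edge, since otherwise there would be a v-structure. If two arrows of the orientation clashed, each tail would be a proper descendant of the other. $\square$

A *shadow cycle* is a sequence of arrows $e_1,\dots,e_k$ in which the tail of $e_{i+1}$ lies in $F(e_i)$ for every $i$, with indices modulo $k$. Both directed cycles and clashes are shadow cycles. We now show that they are the only ones that matter.

**Lemma 2** *If a set $K$ of arrows in $H$ contains a shadow cycle, then it contains a directed cycle or a clash.*

**Proof:** Suppose that it contains neither. Take a shortest shadow cycle, and write $e_i=u_i\to v_i$. No arrow has its own tail in its shadow, and there is no clash, so $k\ge 3$. Because there is no directed cycle, we may assume that $u_2\ne v_1$.

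It follows that $u_2\notin N[u_1]$. Let $C$ be the component of $H-N[u_1]$ containing $u_2$. Then $C\subseteq F(e_1)$. We must have $u_3\notin C$, since otherwise deleting $e_2$ would leave a shorter shadow cycle.

There is a path $u_2,v_2,\dots,u_3$ whose nodes after $u_2$ all lie in $F(e_2)$. Let $z$ be its first node outside $C$. Then $z\in N(C)\subseteq N(u_1)$. Thus $u_1$ is adjacent to a node of $F(e_2)$, and $u_1\notin N[u_2]$. This gives $u_1\in F(e_2)$, so $e_1$ and $e_2$ clash, a contradiction. $\square$

**Lemma 3** *Let $H$ be a nonempty chordal graph, and let $K$ be a set of arrows in $H$ with no shadow cycle. Then some simplicial node is not the tail of any arrow in $K$.*

**Proof:** We first show that if $u$ is simplicial, then $F(u\to v)$ contains a simplicial node. We have $N[u]\subseteq N[v]$. If equality holds, then $v$ is simplicial.

Otherwise $v$ has a neighbor in some component $C$ of $H-N[u]$, and $C\subseteq F(u\to v)$. The graph $H[C\cup N[u]]$ is not complete, so it has two nonadjacent simplicial nodes by Theorem 2. Because $N[u]$ is a clique, one of them lies in $C$. All neighbors of that node lie in $C\cup N[u]$, so it is simplicial in $H$.

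By Theorem 2, $H$ has a simplicial node. If every simplicial node were a tail, we could pass forever from an arrow with a simplicial tail to another such arrow whose tail lies in its shadow. Some arrow would repeat, giving a shadow cycle. $\square$

The three lemmas combine to give the characterization.

**Theorem 3** *For any set $K$ of arrows, the following are equivalent:*

1. *$K$ is consistent.*
2. *$K$ has no directed cycle, and every subset of $K$ of size at most two is consistent.*
3. *No arrow of $K$ opposes a compelled edge, and within each chain component $K$ has neither a directed cycle nor a clash.*

**Proof:** Condition 1 clearly implies Condition 2. Condition 2 implies Condition 3 by Theorem 1 and Lemma 1.

Assume Condition 3. By Theorem 1, it suffices to show that in any chordal graph $H$, a set of arrows with no directed cycle and no clash extends to a moral orientation. We use induction on the number of nodes, the empty graph being trivial.

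By Lemmas 2 and 3, some simplicial node $z$ is not a tail. Delete $z$ and the arrows into it. Shadows can only shrink, so no clash appears, and the remaining arrows extend to a moral orientation of $H-\{z\}$. Now direct every edge at $z$ into $z$. The result is moral and contains all of the arrows. $\square$

### 3.1 SIMULTANEOUS REVERSAL

We say that a set of edges of $\mathcal G$ is *simultaneously reversible* if it is contained in $\Delta(\mathcal G,\mathcal G')$ for some equivalent dag $\mathcal G'$.

**Theorem 4** *A set of reversible edges is simultaneously reversible if and only if every two of its edges are.*

**Proof:** Reversing a set of edges of a dag gives a set of arrows with no directed cycle. Apply Theorem 3. $\square$

Thus, whenever the class guarantees that at least one edge in a set is correctly oriented, it guarantees this for one or two edges of the set. Lemma 11 of Chickering (1995) is the case in which the reversed arrows share a tail, and therefore cannot clash.

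### 3.2 MINIMAL CONTRADICTIONS

Background knowledge supplied by an expert may be inconsistent with a learned class. The next theorem lists all of the ways in which this can happen.

**Theorem 5** *The minimal inconsistent sets of arrows are exactly the following:*

1. *A single arrow that opposes a compelled edge.*
2. *Two clashing arrows.*
3. *A directed cycle of length at least three whose nodes form a clique in a chain component.*

**Proof:** Each listed set is inconsistent. Its proper subsets satisfy Condition 3 of Theorem 3. For the third type, this is because arrows within a clique clash only if they are opposite.

Conversely, by Theorem 3, any minimal inconsistent set not of the first two types is a directed cycle, with no clash, in a chain component $H$. Suppose that its node set $W$ contains two nonadjacent nodes. Let $S$ be a minimal set separating them in $H[W]$, and let $C$ and $C'$ be their components in $H[W]-S$. By minimality, each node of $S$ has neighbors in both.

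The cycle leaves $C$ by an arrow $u\to v$ and leaves $C'$ by an arrow $u'\to v'$, where $v,v'\in S$. The set $C'$ is connected, avoids $N[u]$, and contains a neighbor of $v$. Hence $u'\in F(u\to v)$. By symmetry the two arrows clash, a contradiction. $\square$

### 3.3 IMPLIED ARROWS

A derivation by Meek's rules can combine the consequences of many statements over many steps. We show that statements never need to be combined, except by placing them end to end.

**Theorem 6** *A consistent set $K$ implies an arrow $a\to b$ if and only if $K$ contains a directed path from $a$ to $b$, or a subset of $K$ of size at most one implies $a\to b$.*

**Proof:** Either condition is clearly sufficient. If $K$ implies $a\to b$, then $K\cup\{b\to a\}$ is inconsistent. By Theorem 3 it contains a directed cycle or an inconsistent subset of size at most two. Because $K$ is consistent, this cycle or subset includes $b\to a$. $\square$

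Ghassami et al. (2018) prove a related union property for the special sets of arrows produced by interventions. Safaeian et al. (2022) prove decomposition properties for subsets of Meek's rules. Theorem 6 covers arbitrary knowledge and all of the rules, and the path in it uses only arrows of $K$ itself.

## 4 IDENTIFYING IMPLIED ARROWS

In this section we are given a dag and a set $K$ of arrows. The task is to test $K$ for consistency and, if it passes, to find every arrow that it implies. The output is often called a maximally oriented pdag.

The best previous bound in terms of $n$ that we know of is $O(n^3)$ (Wienöbst et al., 2021b; see also Luttermann et al., 2023). That algorithm also accepts partially directed graphs for which no member of the class is known. Ours needs a member, or the compelled edges. Wienöbst et al. give a conditional cubic lower bound for the related extension problem, but it concerns only algorithms that avoid fast matrix multiplication.

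Section 4.1 presents the algorithm, and Section 4.2 shows that its running time is optimal.

### 4.1 THE ALGORITHM

Let $H$ be a chain component with $h$ nodes. It has at most $h$ maximal cliques. In time $O(h^2)$ they can be arranged in a tree so that the cliques containing any node $u$ form a subtree $T_u$. For an edge $t$ of the tree, let $S_t$ be the intersection of the two cliques that it joins. Then $S_t$ separates the remaining nodes on one side of $t$ from those on the other (Blair and Peyton, 1993).

If $u$ and $w$ are distinct and nonadjacent, then $T_u$ and $T_w$ are disjoint. Let $t(u,w)$ be the last edge $t$ on the path from $T_u$ to $T_w$ for which $S_t\subseteq N(u)$. It exists because the first edge of the path qualifies.

**Lemma 4** *Let $v\in N(u)$ and $w\notin N[u]$. Then $w\in F(u\to v)$ if and only if $v\in S_{t(u,w)}$.*

**Proof:** Write $t=t(u,w)$.

**(if)** For each edge $t'$ after $t$ on the path, choose a node of $S_{t'}$ outside $N(u)$. It is not $u$, because $t'$ lies outside $T_u$. List $v$, then the chosen nodes in order, then $w$. Consecutive entries lie in a common clique, and all entries after $v$ lie outside $N[u]$. Hence $w\in F(u\to v)$.

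**(only if)** There is a path $u,v,\dots,w$ whose only node in $N(u)$ is $v$. The set $S_t\subseteq N(u)$ separates $u$ from $w$, so it contains $v$. $\square$

**Algorithm Find-Implied**$(H,K)$

**Input:** Chain component $H$ and a set $K$ of arrows in $H$

**Output:** "Inconsistent", or the arrows in $H$ implied by $K$

1. Compute $t(u,w)$ for all distinct nonadjacent $u$ and $w$
2. For each such pair, write $u\Rightarrow w$ if $K$ has an arrow from $u$ into $S_{t(u,w)}$
3. If $K$ has a directed cycle, or if $u\Rightarrow w$ and $w\Rightarrow u$ for some pair, return "Inconsistent"
4. Whenever $u\Rightarrow b$, mark the pair $(b,t(b,u))$
5. Output each arrow $a\to b$ such that $a\in S_t$ for some marked pair $(b,t)$
6. Output each arrow $a\to b$ such that $K$ has a directed path from $a$ to $b$

**Theorem 7** *The output of* **Find-Implied** *is correct.*

**Proof:** By Lemma 4, arrows $u\to v$ and $b\to a$ with distinct nonadjacent tails clash exactly when $v\in S_{t(u,b)}$ and $a\in S_{t(b,u)}$. Every other clash is a pair of opposite arrows, and hence a directed cycle. Step 3 is therefore correct by Theorem 3.

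If $K$ is consistent, it implies $a\to b$ exactly when adding $b\to a$ creates a clash with nonadjacent tails or a directed cycle. Steps 5 and 6 detect these two cases. $\square$

### 4.2 RUNNING TIME

**Theorem 8** *Let $\omega\ge2$. Given a dag and a set of arrows, one can test consistency and find all implied arrows in time $O(n^\omega)$ if and only if $n\times n$ Boolean matrices can be multiplied in time $O(n^\omega)$. In particular, time $O(n^{2.38})$ suffices.*

**Proof: (if)** The compelled edges can be found in time $O(n^2)$ (Chickering, 1995). We reject $K$ if it opposes one of them. Otherwise they are all implied, and by Theorem 1 we may treat each chain component separately.

One Boolean product decides whether $S_t\subseteq N(u)$ for all $t$ and $u$. For each $u$, we then traverse the tree from a clique containing $u$, recording at each clique the last qualifying edge on the way to it. No edge within $T_w$ qualifies if $w\notin N[u]$, so $t(u,w)$ can be read at any clique containing $w$. The traversals take time $O(h^2)$, which completes Step 1.

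A second product decides, for all $u$ and $t$, whether $K$ has an arrow from $u$ into $S_t$. Steps 2 to 4 then take time $O(h^2)$. Step 5 is a third product. Step 6 is a transitive closure, which takes time $O(h^\omega)$ (Fischer and Meyer, 1971). Summing over the chain components gives $O(n^\omega)$.

**(only if)** Given Boolean matrices $A$ and $B$, take a complete dag on nodes $x_i,y_j,z_k$. Put $x_i\to y_j$ in $K$ when $A_{ij}=1$, and $y_j\to z_k$ when $B_{jk}=1$. The members of the class are the total orders, so $K$ implies $x_i\to z_k$ exactly when $(AB)_{ik}=1$.

The numerical bound follows from Coppersmith and Winograd (1990). $\square$

## 5 MAXIMIZING THE NUMBER OF REVERSALS

We now ask how many edges can be reversed together. Distances within a class have been studied for other purposes. Bernstein and Tetali (2017) analyze the random walk by single reversals, and Wienöbst et al. (2023) list a class so that consecutive members are at distance at most three. We know of no earlier work on computing the largest distance.

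In Section 5.1 one of the two dags is fixed. In Section 5.2 both may vary.

### 5.1 THE FARTHEST STRUCTURE

We solve a more general problem. Let $K$ be a set of arrows with nonnegative weights and no directed cycle, and give all other arrows weight zero. We seek a member of the class of greatest total weight. By Theorem 1, it suffices to treat one chain component $H$. Our method adapts the Clique-Picking recursion that Wienöbst et al. (2021a) introduced for counting.

A *block* is the node set of $H$, or a component of $H-Q$ for some maximal clique $Q$. For a block $C$, the set $N(C)$ is a clique. An orientation of $H[C\cup N(C)]$ is *admissible* if it is moral and directs all edges between $N(C)$ and $C$ into $C$. Its *value* is the weight of its arrows with heads in $C$. Let $g(C)$ be the greatest value of an admissible orientation.

**Lemma 5** *For every block $C$,*

$$g(C)=\max_Q\Big\{w(Q,C)+\sum_{C'}g(C')\Big\}.\tag{1}$$

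*Here $Q$ ranges over the maximal cliques of $H$ with $N(C)\subsetneq Q\subseteq N(C)\cup C$, and $C'$ ranges over the components of $H[C\setminus Q]$. The term $w(Q,C)$ is the weight of the arrows of $K$ with tail in $Q$ and head in $Q\cap C$.*

**Proof:** Admissible orientations exist, because Theorem 2 lets us delete the nodes of $C$ one at a time as simplicial sinks. Each $C'$ in the sum has $N(C')\subseteq Q$, so it is a smaller block.

Given $Q$, order the nodes as follows. Take $N(C)$ first, then $Q\cap C$ in an order compatible with $K$, then each $C'$ in a topological order of its best admissible orientation. The resulting orientation is admissible, and its value is the expression in braces.

Conversely, take any admissible orientation. The dag induced on $C$ has a unique source $c$, because a shortest path between two sources would contain a v-structure. If $s\in N(C)$ is a parent of a node in $C$, then it is adjacent to every parent of that node in $C$, and so is a parent of each of them. By repetition, $s$ is a parent of $c$. Thus $N(C)\cup\{c\}$ is a clique that is closed under taking parents. Let $Q$ be a largest clique that contains it and is closed under taking parents.

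Suppose that some node outside $Q$ is adjacent to all of $Q$. Such nodes lie in $C$, so let $z$ be the first of them in a topological order. Every node of $Q$ is a parent of $z$. Any other parent would be an earlier node adjacent to all of $Q$. Hence $Q\cup\{z\}$ is closed under taking parents, a contradiction.

Therefore $Q$ is a maximal clique of $H$. The arrows into $Q\cap C$ weigh at most $w(Q,C)$, and the orientation is admissible for each $C'$. $\square$

**Theorem 9** *A member of the class of greatest weight can be found in polynomial time. In particular, so can an equivalent dag at the greatest distance from $\mathcal G$.*

**Proof:** A chain component has at most $n$ maximal cliques and at most $n^2+1$ blocks. Evaluate Equation 1 in order of increasing block size, and recover an orientation from the maximizing cliques. For the second statement, let $K$ consist of the reversals of the edges of $\mathcal G$, each with weight one. $\square$

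The reference dag need not belong to the class. Given any dag on the same nodes, we can let $K$ be its edges that lie in the skeleton of $\mathcal G$, or their reversals. This gives the members of the class with the fewest and the most orientation errors, without enumerating the class.

### 5.2 THE DIAMETER

The *diameter* of the class is the greatest distance between two of its members. It is the length of the longest transformation that Chickering's characterization can require. Although Theorem 9 optimizes either endpoint of the transformation, optimizing both is hard.

**Theorem 10** *Given a dag and an integer $D$, it is NP-complete to decide whether its class has diameter at least $D$. This holds even for dags with no v-structures.*

The proof is in the Appendix. By the triangle inequality, the distance found in Theorem 9 is at least half the diameter. We do not know whether a better ratio can be guaranteed in polynomial time.

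## APPENDIX: PROOF OF THEOREM 10

A pair of equivalent dags certifies a lower bound on the diameter, so the problem is in NP. We reduce from the Gale–Berlekamp switching problem, which is NP-complete (Roth and Viswanathan, 2008). Its input is an $r\times r$ binary matrix $B$ and an integer $0\le k\le r^2$. It asks whether there are $s,t\in\{0,1\}^r$ with $\mu(s,t)\le k$, where

$$\mu(s,t)=|\{(i,j):B_{ij}\oplus s_i\oplus t_j=1\}|.$$

We attach long paths to a large clique. To reverse as many paths as possible, one dag must sort the clique by rows according to some $s$, and the other by columns according to some $t$. The edges on which the two orders must agree then measure $\mu(s,t)$.

**The clique.** Set $M=50r^3$, $P=2r^2M$ and $L=P^2$. The clique $Z$ has $3P$ nodes. It consists of two sets $X$ and $Y$ of size $P$, together with $M$ nodes of each type $(i,j,\alpha)$, where $1\le i,j\le r$ and $\alpha\in\{0,1\}$. For a node $z$ of type $(i,j,\alpha)$, define the ranks

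$$\rho_s(z)=2i-1+(\alpha\oplus s_i),\qquad \kappa_t(z)=2j-(\alpha\oplus B_{ij}\oplus t_j).$$

On $X$ set $\rho_s=0$ and $\kappa_t=2r+1$. On $Y$ set $\rho_s=2r+1$ and $\kappa_t=0$. Two nodes are *concordant* if one of them is strictly smaller than the other in both ranks.

**Lemma 6** *The number of concordant pairs is $M^2(c+\mu(s,t))$, where $c=r^3(r-1)$.*

**Proof:** No concordant pair meets $X$ or $Y$. Call the $2M$ nodes with given $(i,j)$ a *cell*. Two cells in different rows and columns contribute $4M^2$ pairs if one has both the smaller row and the smaller column, and none otherwise. Two cells that share a row or a column contribute $M^2$ pairs. These contributions total

$$4M^2\binom r2^2+2rM^2\binom r2=M^2c.$$

Within cell $(i,j)$, the nodes with $\alpha=s_i$ have the smaller value of $\rho_s$. They also have the smaller value of $\kappa_t$ exactly when $B_{ij}\oplus s_i\oplus t_j=1$, and in that case the cell contributes $M^2$ pairs. $\square$

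**The gadgets.** For each *level* $\ell\in\{1,\dots,2r\}$, the sets $\{\rho_s\le\ell\}$ and $\{\rho_s=\ell\}$ depend on $s$ only through the bit $s_{\lceil \ell/2\rceil}$. For each value of this bit we create a *row gadget*. Its *base* is $A=\{\rho_s\le\ell\}$, and its *pivot* is a fixed node $x$ with $\rho_s(x)=\ell$. The gadget is a new path $p_0,\dots,p_L$. Every node of the path is joined to all of $A\setminus\{x\}$, and $p_0$ is also joined to $x$.

We create *column gadgets* from $\kappa_t$ in the same way. Each level then has four gadgets, and their bases all have size $P+\ell rM$.

Let $H$ be the resulting graph, whose size is polynomial in $r$. Order $Z$ arbitrarily and follow it with each path in the order $p_0,\dots,p_L$. This gives a moral orientation, which is our input dag. Its class consists of all moral orientations of $H$. We set

$$D=4rL+\binom{3P}{2}-M^2(c+k)-12rP.$$

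**Lemma 7** *If $\mu(s,t)\le k$, then the diameter is at least $D$.*

**Proof:** Order $Z$ by increasing $\rho_s$, then by decreasing $\kappa_t$. Order it again by increasing $\kappa_t$, then by decreasing $\rho_s$. Break any remaining ties in opposite ways. The two orders agree exactly on the concordant pairs.

We extend the first order to $H$. At each level $\ell$, take the row gadget selected by $s$. Move its pivot to the end of the nodes of rank $\ell$, and insert $p_L,\dots,p_0$ just before the pivot. Place every other path at the very end, in the order $p_0,\dots,p_L$.

The resulting orientation is moral. The parents of a path node are $A\setminus\{x\}$ and at most one other node, which is adjacent to all of that set. The parents of a selected pivot are $A\setminus\{x\}$ and $p_0$. Every other node of $Z$ has all of its parents in $Z$.

Extend the second order in the same way, using the column gadgets selected by $t$. The two dags disagree on all $L$ edges of each of the $4r$ selected paths. Each of the $4r$ pivot moves changes at most $3P$ edges of $Z$. By Lemma 6, the distance is at least $D$. $\square$

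Call a gadget *active* in a moral orientation that contains its arrow $p_0\to x$. If a gadget is inactive, then the chordless path $x,p_0,\dots,p_L$ is directed away from $x$.

**Lemma 8** *In a moral orientation, the base of each active gadget is an initial segment of the order on $Z$. At most one gadget of each level is active, and the active gadgets are all row gadgets or all column gadgets.*

**Proof:** Let $a\in A$ and $b\in Z\setminus A$. The nodes $b$ and $p_0$ are nonadjacent, $b$ is adjacent to $x$, and $p_0$ is adjacent to $a$. Hence $b\to a$ clashes with $p_0\to x$, and Lemma 1 gives the first claim.

Two active gadgets of one level would have bases of equal size, and hence the same base. Their arrows $p_0\to x$ and $p_0'\to x'$ would then clash, because $p_0$ and $p_0'$ are nonadjacent and both are joined to the whole base.

Finally, a row base contains $X$ and avoids $Y$, while a column base contains $Y$ and avoids $X$. They cannot both be initial segments. $\square$

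**Lemma 9** *If the diameter is at least $D$, then $\mu(s,t)\le k$ for some $s$ and $t$.*

**Proof:** Take two moral orientations at distance at least $D$. Let $a$ be the number of gadgets active in at least one of them, so that $a\le4r$ by Lemma 8. Let $q$ be the number of edges of $Z$ on which they agree.

The orientations disagree on at most $aL$ path edges. In either orientation, a node of $Z$ has at most two parents outside $Z$, because its parents form a clique. Hence they disagree on at most $12P$ edges between $Z$ and the paths. It follows that

$$D\le aL+\binom{3P}{2}-q+12P.$$

We have $12(r+1)P\le48r^3M<M^2$ and $c+k\le r^4$. Therefore

$$(4r-a)L+q<M^2(c+k+1)\le 2r^4M^2<P^2=L.\tag{2}$$

This forces $a=4r$, so each orientation has an active gadget at every level. If both used row gadgets, or both used column gadgets, they would agree on the $P^2$ edges between $X$ and $Y$, contrary to Equation 2.

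Thus one orientation uses row gadgets and the other uses column gadgets. Their active gadgets at odd levels determine vectors $s$ and $t$, and the bases at even levels do not depend on these vectors. By Lemma 8, for $1\le\ell\le 2r$ the set $\{\rho_s\le\ell\}$ is an initial segment in the first orientation, and $\{\kappa_t\le\ell\}$ is an initial segment in the second. The orientations therefore agree on every concordant pair. Lemma 6 gives $q\ge M^2(c+\mu(s,t))$, and Equation 2 gives $\mu(s,t)\le k$. $\square$

Lemmas 7 and 9 complete the proof of Theorem 10.
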